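\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cH{{\cal H}}
\def\cN{{\cal N}}
\def\cG{{\cal G}}
\def\cS{{\cal S}}
\def\cF{{\cal F}}
\def\cW{{\cal W}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\EG{\overline{\mathbb E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\req}[1]{Eq.~(\ref{#1})}
\begin{document}

\title{Replica Symmetry Breaking in the Competition for Paths\\ to Two Types of Sparse Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integer flows that connect random senders to receivers of their own type, at a quadratic congestion cost, are studied on random graphs with bounded degrees of at least three. Degeneracy is lifted by independent log-normal biases of arbitrarily small scale, one for each link, direction and type. We prove that replica symmetry is broken whenever there are at least two types and receivers are sparse enough, for every such degree distribution and every positive sender density. At low temperature $T$ the Gibbs measure occupies macroscopically distant valleys with probability of order $T$. At $T=0$, system-size excitations of order-one energy occur with probability bounded away from zero, and so does the rerouting of a finite fraction of links when one bias is redrawn. With a single type there is only one valley, and a bounded number of message-passing rounds finds the ground state on all but an arbitrarily small fraction of links.
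\end{abstract}

\maketitle

Data networks and road systems carry several kinds of traffic over the same links, each with its own destinations. Since congestion couples all the routes, one would like to know whether the best routing can be assembled from local information, and whether it survives a small change in the network. With one kind of traffic and convex costs, the optimum is a minimum-cost flow. With two kinds, integer routing is already NP-hard~\cite{eis}, but this worst-case statement says nothing about typical networks.

Yeung and Saad~\cite{ys} studied the typical case by the cavity method. For one type of receiver they found replica symmetry (RS) and observed that message passing scales linearly. For two types, an approximate cavity recursion became numerically unstable at low receiver density, which they interpreted as replica symmetry breaking (RSB). Models with individual destinations were later studied by cavity and numerical methods~\cite{ysw,debacco,hpz}. On the rigorous side, message passing is known to find minimum-cost flows, with bounds on the number of rounds that grow with the network~\cite{gsw,brunsch}. Size-independent results are known for random assignment~\cite{aldous,salez}, and the optimal matching of a sparse random graph is known to converge locally~\cite{elmp}. We know of no earlier proof of RSB in the routing model.

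Proofs of RSB on sparse graphs usually rely on a large connectivity, or on a symmetry that makes the RS solution explicit~\cite{ckpz,bsz}. Here the degree may be three, and the cavity fields are random functions of unknown law. Moreover, the zero-temperature signature of mean-field RSB is an excitation that spans the system and yet costs an energy of order one~\cite{mpv,km}. The multiple-valley theorems of Refs.~\cite{chatterjee,chl} for spin glasses bound this cost only by a quantity that grows with the system.

In this Letter we prove both predictions of Ref.~\cite{ys} for quadratic cost and log-normal biases. The main result, Theorem~\ref{th_rsb}, establishes RSB for sparse receivers in a strong form. Distant valleys coexist with probability linear in the temperature, system-size excitations cost an energy of order one, and a single bias can reroute a finite fraction of the network. The proof does not solve the cavity equations. It compares how often the difference between two routings branches with how often it ends.

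\emph{Model:} The network is drawn uniformly among simple graphs on $N$ nodes with prescribed degrees $3\le k_i\le k_{\max}$. The bound $k_{\max}$ is fixed and the empirical degree distribution converges, so regular networks are included. The neighbors of $i$ form the set $\cN_i$. Each node independently receives a uniform type $\tau\in\{1,\dots,q\}$ and a role. It is a \emph{receiver} with probability $qf_r\in(0,1)$, and otherwise a \emph{sender} with probability $f_s\in(0,1]$. Let $\Lambda_i^\tau=1$ for senders of type $\tau$ and $\Lambda_i^\tau=0$ elsewhere. A \emph{routing} $I$ consists of integers $I^\tau_{ij}=-I^\tau_{ji}$ on the links such that
\begin{equation}\label{eq_cons}
\sum_{j\in\cN_i}I^\tau_{ij}=\Lambda_i^\tau
\end{equation}
unless $i$ is a receiver of type $\tau$. Its energy is
\begin{equation}\label{eq_H}
\cH(I)=\sum_{(ij)}\Big(\sum_\tau|I^\tau_{ij}|\Big)^2
+\sum_{\tau,\,i}\sum_{j\in\cN_i}\epsilon^\tau_{ij}\,(I^\tau_{ij})_+ ,
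\end{equation}
where $x_+=\max(x,0)$. The first sum is the cost of Ref.~\cite{ys} with exponent $\alpha=2$. The second lifts degeneracy, as the quenched bias of Ref.~\cite{ys} does for a single type. The biases $\epsilon^\tau_{ij}$ are independent, with a common log-normal density $p$ whose parameters are fixed but arbitrary.

The ground state is almost surely unique, and we denote its energy by $\cH_0$. The Gibbs measure is $\mu(I)\propto e^{-\cH(I)/T}$, and $\avg{\cdot}$ averages over independent samples $I,I'$ from it. The distance $d(I,I')$ counts the links on which some type has different flows. Probabilities refer to the network, roles and biases, and ``with high probability'' means with probability tending to one as $N\to\infty$.

\emph{Algorithm:} Let $q=1$, and write $c_{il}(a)=a^2+\epsilon_{il}a_++\epsilon_{li}(-a)_+$ for the cost of a flow $a$ from $i$ to $l$. The cavity recursion of Ref.~\cite{ys} is
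\begin{equation}\label{eq_rec}
E^{t+1}_{i\to l}(a)=c_{il}(a)+\!\!\min_{\Lambda_i+\sum_j a_j=a}\ \sum_{j\in\cN_i\setminus l}\!E^t_{j\to i}(a_j),
\end{equation}
with $E^t_{i\to l}=c_{il}$ if $t=0$ or $i$ is a receiver. After $t$ rounds, the estimate $I^t_{il}$ is the minimizer of $E^t_{i\to l}(a)+E^t_{l\to i}(-a)-c_{il}(a)$.

\begin{theorem}\label{th_rs}
Let $q=1$, with any $f_r$ and $f_s$. For every $\delta>0$ there are $t$ and $\eta>0$, independent of $N$, such that with high probability every routing of energy at most $\cH_0+\eta N$ agrees with $I^t$ on all but $\delta N$ links.
\end{theorem}

Thus all low-energy routings lie in one valley, which a bounded number of updates per link suffices to locate. In particular, redrawing one bias changes the ground state on only $o(N)$ links, with high probability.

\emph{Breaking of ergodicity:} A second receiver type destroys these properties.

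\begin{theorem}\label{th_rsb}
Fix $q\ge2$, $k_{\max}$, $f_s$ and $p$. There is $f_*>0$ such that for every $0<f_r<f_*$ there are positive constants $\delta,c,C_0,T_0$ with the following properties for all large $N$.

(a) Let $0<T\le T_0$. With probability at least $cT$, and at most $C_0T+o(1)$, there are two sets of routings at distance at least $\delta N$ from each other, each of Gibbs weight at least $1/12$ and diameter at most $C_0TN\le\delta N/2$.

(b) Let $0<w\le1$. With probability at least $cw$, some routing at distance at least $\delta N$ from the ground state has energy at most $\cH_0+w$.

(c) If one uniformly chosen bias is redrawn from $p$, then with probability at least $c$ the ground state changes on at least $\delta N$ links.
\end{theorem}

On the event in (a), two replicas have a probability bounded below of being close, and also of being far apart. Their overlap therefore fails to concentrate within a single instance, which is the standard meaning of RSB.

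Part (c) limits all local methods. Suppose an algorithm sets the flows on each link using only data and independent random labels within distance $o(\ln N)$. Redrawing a bias changes its output on $o(N)$ links. By the triangle inequality, it misses the ground state on at least $\delta N/3$ links with probability at least $c/2$. No choice of messages can therefore extend Theorem~\ref{th_rs} to this regime.

\emph{Mechanism:} Consider the links on which two replicas differ. By \req{eq_cons}, this subgraph can end only at receivers. A fluctuation-dissipation identity bounds its mean number of ends by $\sqrt{f_r}\,TN$, up to a logarithmic factor in $f_r$. Small subgraphs of a random graph have few cycles, so a small difference can hardly branch more often than it ends.

On the other hand, two adjacent senders of different types compete for the link between them. This can tie their choices together, so that one coincidence among the biases lets both switch routes at once. Each such switch is a branching, and their mean number is at least $f_r^{o(1)}TN$. As $f_r\to0$ there are too many branchings for small differences to account for, so some differences must be macroscopic.

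Two ingredients of this argument are classical. Integration by parts over the disorder is standard for spin glasses, and the sparsity of small subgraphs underlies the distance of expander codes~\cite{ss}. The link between branching rearrangements and glassiness is also familiar from cavity studies of multi-index matching and locked constraint problems~\cite{mmr,zm}. Complete proofs are given in the Supplemental Material.

Within the model of \req{eq_H} with sparse receivers, the number of types thus decides whether the optimal routing is locally determined. Several questions remain open. Our proof uses the heavy tail of $p$, and it does not cover bounded or vanishing biases, other cost exponents, or Erd\H{o}s-R\'enyi and scale-free networks. The constants $f_*$ and $\delta$ that it yields are very small, so it does not locate the phase boundary. It also does not determine the number of RSB steps, or whether approaching the ground-state \emph{energy} is computationally hard.

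\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplemental Material}\end{center}

\section{The network and its electrical flows}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $\ell^2$ and $\ell^1$ norms on links or nodes, and $\bar\epsilon_e$ for the sum of all biases on link $e$. An \emph{arc} is a directed link. Let $\cG$ be the following event, which depends only on the graph, types and roles.
\begin{enumerate}
\item[(G1)] Every function $\psi$ on the nodes, with mean $\bar\psi$, satisfies $\sum_{(ij)}(\psi_i-\psi_j)^2\ge\gamma\|\psi-\bar\psi\|^2$.
\item[(G2)] Each type has between $f_rN/2$ and $2f_rN$ receivers, and at least $(1-qf_r)f_sN/(2q)$ senders.
\item[(G3)] Every subgraph with at most $\delta_0N$ links has at most $1+\sqrt{f_r}$ times as many links as nodes.
\end{enumerate}
For suitable $\gamma=\gamma(k_{\max})>0$ and $\delta_0=\delta_0(k_{\max},f_r)>0$, the event $\cG$ holds with high probability. Indeed, random graphs with prescribed degrees in $[3,k_{\max}]$ have edge expansion bounded below with high probability~\cite{bkw}, and Cheeger's inequality gives (G1). Property (G2) is the law of large numbers.

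For (G3) we use the configuration model, which is simple with probability bounded below. Expose in turn the partners of the half-links of $s$ given nodes. For small $s/N$, each partner belongs to these nodes with probability at most $Cs/N$. With $\theta=\sqrt{f_r}$, the mean number of $s$-sets spanning more than $(1+\theta)s$ links is thus at most
\[
\binom Ns2^{k_{\max}s}(Cs/N)^{(1+\theta)s}\le\big[C'(s/N)^\theta\big]^s .
\]
The sum over $1\le s\le2\delta_0N$ tends to zero if $\delta_0$ is small.

Work on $\cG$ and fix a type. If $\psi$ vanishes on its receivers, then $\bar\psi^2f_rN/2\le\|\psi-\bar\psi\|^2$, and (G1) gives
\begin{equation}\label{eq_poinc}
\|\psi\|^2\le \frac{C}{f_r}\sum_{(ij)}(\psi_i-\psi_j)^2 .
\end{equation}
Given sources $\lambda_i$ at the other nodes, the \emph{electrical flow} $F$ is the real flow of least norm with these sources. It is linear in $\lambda$ and has the form $F_{ij}=\psi_i-\psi_j$, with $\psi=0$ on the receivers. If $0\le\lambda\le1$, then $\psi\ge0$ and $\|F\|^2=\sum_i\lambda_i\psi_i\le\sqrt N\|\psi\|$, so
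\begin{equation}\label{eq_el}
\|F\|^2\le CN/f_r .
\end{equation}
We also use the integrality theorem for flows~\cite{rock}: a real flow with integer sources can be rounded up or down on every link while keeping those sources.

\section{Proof of convergence with a single receiver type}

This section proves Theorem~\ref{th_rs} and is not needed afterwards.

The empirical law of neighborhoods converges in probability to that of the unimodular Galton-Watson tree with independent roles and biases~\cite{vdh}. On this tree, the two branches behind a link and the biases of that link are independent. Local limits also obey the mass transport principle~\cite{al}: under any rule for moving mass between nodes, or between arcs, that does not refer to the root, the root sends and receives the same expected mass.

Consider any deterministic sequence of instances that converges locally to the tree and satisfies $\cG$ and $\sum_e\bar\epsilon_e^2=O(N)$. Let each instance carry a routing of energy $\cH_0+o(N)$. We prove that on the tree $I^t$ converges almost surely to some $I^*$, and that every subsequential local limit $I$ of the routings equals $I^*$.

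This implies the theorem. Given $\delta$, choose $t$ with $k_{\max}\PP(I^t_e\ne I^*_e)<\delta$. If no $\eta$ worked, then for each $\eta=1/n$ we could select a large typical instance with an offending routing. These instances would form a sequence as above whose limits differ from $I^*$.

\emph{Potentials.} Put $c'_{ij}(b)=c_{ij}(b+1)-c_{ij}(b)$. This equals $2b+1+\epsilon_{ij}$ for $b\ge0$ and $2b+1-\epsilon_{ji}$ for $b<0$, and $c'_{ji}(-b)=-c'_{ij}(b-1)$.

On a finite network, relaxing \req{eq_cons} to $\sum_jI_{ij}\ge\Lambda_i$ does not change the optimum, because a surplus unit can be removed along a flow path to a receiver at a gain. By integrality and linear programming duality there is a potential $\psi\ge0$, zero on receivers, such that the ground state minimizes $c_{ij}(b)-(\psi_i-\psi_j)b$ on every link. The excess energy of any routing is the sum over links of its excess in these minimizations.

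Rounding the electrical flow gives $\cH_0=O(N)$. Hence our routings, the ground states, the differences $\psi_i-\psi_j$ and, by \req{eq_poinc}, $\psi$ itself have squared norms $O(N)$. Along a subsequence we obtain a square-integrable local limit $(I,\psi)$. It satisfies \req{eq_cons} and, since the excess energy was $o(N)$,
\begin{equation}\label{eq_slack}
c'_{ij}(I_{ij}-1)\le\psi_i-\psi_j\le c'_{ij}(I_{ij}).
\end{equation}

\emph{Monotone cavity fields.} On the tree, $I^t_{li}$ is the optimal flow when all nodes at distance $t$ from the link are made receivers. We compute it in the relaxed problem. Let $\phi^t_{li}(b)$ be the increase in the optimal cost of the branch behind $i$ when the flow arriving from $l$ rises from $b$ to $b+1$. Then $\phi^t_{li}=0$ if $t=0$ or $i$ is a receiver. Otherwise, by convexity,
\begin{equation}\label{eq_phi}
\phi^{t+1}_{li}(b)=\Big[\max_{\sum_j b_j=b+\Lambda_i}\ \min_{j\in\cN_i\setminus l}h^t_{ij}(b_j)\Big]_+,
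\qquad h^t_{ij}=c'_{ij}+\phi^t_{ij}.
\end{equation}
The bracket lists all the numbers $h^t_{ij}(b_j)$ in increasing order as $b$ increases. The fields are therefore nondecreasing in $b$, and by induction also in $t$.

Merging lists does not enlarge their gaps. Thus $\phi^t_{li}(b+1)-\phi^t_{li}(b)\le R_{li}$, where $R_{li}$ is the least value of $\sum_e(2+\bar\epsilon_e)$ along a path from $i$ to a receiver in the branch. This variable is square integrable. Furthermore,
\begin{equation}\label{eq_dom}
\phi^t_{li}(I_{li}-1)\le\psi_i .
\end{equation}
Indeed, every allocation in \req{eq_phi} then has some $b_j\le I_{ij}-1$, and for this $j$ induction and \req{eq_slack} give $h^t_{ij}(b_j)\le c'_{ij}(I_{ij}-1)+\psi_j\le\psi_i$.

The limits $\phi$ and $h$ as $t\to\infty$ are therefore finite and solve \req{eq_phi}. Each $\phi_{li}$ depends only on the branch behind $i$. Define
\[
g_{ij}(b)=c'_{ij}(b)+\phi_{ij}(b)-\phi_{ji}(-b-1).
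\]
This increases by at least $2$ with each unit of $b$. Almost surely it never vanishes, because the biases of $(ij)$ are independent of both fields. So $I^t_{ij}$ converges to the least $b$ with $g_{ij}(b)>0$, which we call $I^*_{ij}$. Abbreviate
\[
g_{ij}=g_{ij}(I^*_{ij})>0,\qquad h^+_{ij}=h_{ij}(I^*_{ij}),\qquad h^-_{ij}=h_{ij}(I^*_{ij}-1).
\]

Optimal flows in large balls centered at a node have the same limit. At a non-receiver $i$, the flow $I^*$ therefore satisfies \req{eq_cons} and the optimality conditions $h^+_{ij}\ge\max(0,h^-_{im})$ for all $j,m\in\cN_i$. Equation~(\ref{eq_phi}) and the definition of $g$ then give
\begin{equation}\label{eq_node}
\phi_{li}(I^*_{li})=\min_{j\ne l}h^+_{ij},\qquad
\phi_{li}(I^*_{li}-1)=\big[\max_{j\ne l}h^-_{ij}\big]_+,\qquad
g_{li}=\phi_{li}(I^*_{li})-h^-_{il}.
\end{equation}

Both $I^*_{ij}$ and $\phi_{ij}(I^*_{ij})$ are square integrable. To see this, let $b=I^*_{ij}$. If $b>I_{ij}$, then $g_{ij}(b-1)<0$ and \req{eq_dom} give $c'_{ij}(b-1)+\phi_{ij}(b-1)<\psi_i$. This implies $b\le\psi_i+1$, and by \req{eq_slack} also $\phi_{ij}(b-1)\le\psi_j$. If $b\le I_{ij}$, the last bound follows from \req{eq_dom}. Thus always $I^*_{ij}\le\max(I_{ij},\psi_i+1)$ and $0\le\phi_{ij}(I^*_{ij})\le\psi_j+R_{ij}$, in both directions of the link.

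\emph{Perturbations end at receivers.} Almost surely all the values $h_{ij}(b)$ at a given node $i$ are distinct. If $i$ is not a receiver and $\phi_{li}(b)=h_{ij}(b')$ with $j\ne l$, call $(i,j,b')$ the \emph{successor} of $(l,i,b)$. Call $(l,i,b)$ \emph{endless} if its sequence of successors is infinite. This property depends only on the branch behind $i$.

We identify an arc $(l,i)$ with the triple $(l,i,I^*_{li})$. By \req{eq_node}, its successor is the arc $(i,j)$ that minimizes $h^+_{ij}$ over $j\ne l$, and
\begin{equation}\label{eq_gap}
g_{ij}\le h^+_{ij}-h^-_{il}=g_{li}.
\end{equation}

\begin{lemma}\label{lem_end}
Almost surely, no arc $(l,i)$ with $I^*_{li}<0$ is endless.
\end{lemma}

\emph{Proof.} For $0<\theta<1$ let $S_\theta$ be the set of endless arcs with $g_{li}\le\theta$. By \req{eq_gap}, the successor map sends $S_\theta$ into itself. By mass transport, an arc of $S_\theta$ has on average one preimage in $S_\theta$. Hence
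\begin{equation}\label{eq_mt}
\PP(\text{the root arc is in $S_\theta$ and has no preimage})\le k_{\max}\PP(\text{it has at least two preimages in $S_\theta$}).
\end{equation}

We claim that the right side is $o(\theta)$. Two preimages $(l,i)$ and $(l',i)$ of $(i,j)$ require both $h^+_{ij}-h^-_{il}$ and $h^+_{ij}-h^-_{il'}$ to lie in $(0,\theta]$. For specified values of the three flows this has probability $O(\theta^2)$, as one sees by integrating over the biases of $(il)$ and $(il')$.

To control large flows, let $M$ be the supremum of $\max_m|I^*_{im}|$ over the two biases of $(il)$. It is finite, because these biases only move $I^*_{il}$ towards zero, and $I^*_{il}$ then determines the other flows at $i$. Given everything except these two biases, $g_{li}\le\theta$ has probability $O(\theta)$, since the values $g_{li}(b)$ are at least $2$ apart and $p$ is bounded and unimodal. The right side of \req{eq_mt} is thus at most $Cn^3\theta^2+C\theta\,\PP(M>n)$ for every $n\ge1$, which proves the claim.

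Now suppose the lemma is false. Since $g_{li}>0$, there is $b<0$ such that, with positive probability, $(l,i,b)$ is endless and $\phi_{li}(b)>-2b-1$. This event is independent of $\epsilon_{il}$ and of the role of $l$. If $l$ is a receiver, then $g_{li}(b)=2b+1+\phi_{li}(b)-\epsilon_{il}$. So for small $\theta$, with probability at least a constant times $\theta$, the triple is endless, $l$ is a receiver and $g_{li}(b)\in(0,\theta]$. In that case $I^*_{li}=b$ and the arc lies in $S_\theta$. It has no preimage, because it leaves a receiver. This contradicts \req{eq_mt}. $\square$

\emph{Uniqueness.} The last step follows Aldous's treatment of assignment~\cite{aldous}. By \req{eq_slack},
\[
\EE[c_{ij}(I^*_{ij})-c_{ij}(I_{ij})]\ge\EE[(\psi_i-\psi_j)(I^*_{ij}-I_{ij})]=0 ,
\]
where the equality uses mass transport, \req{eq_cons} and $\psi=0$ on receivers. Put $D_{ij}=(I_{ij}-I^*_{ij})_+$. With $i$ the root node, convexity and mass transport give
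\begin{equation}\label{eq_fin}
0\ \ge\ \EE\sum_jD_{ij}\,c'_{ij}(I^*_{ij})=\EE\Big[\sum_jD_{ij}h^+_{ij}-\sum_lD_{li}\,\phi_{li}(I^*_{li})\Big].
\end{equation}

At a non-receiver, $\sum_jD_{ij}=\sum_lD_{li}$, and $D_{ij},D_{li}>0$ forces $j\ne l$. By \req{eq_node} the bracket is nonnegative there, and it vanishes only if $D$ continues along successors. At a receiver the bracket equals $\sum_jD_{ij}g_{ij}\ge0$. Hence it vanishes almost surely.

It follows that $D$ never leaves a receiver, and by mass transport it never enters one. Every arc with $D_{ij}>0$ is therefore endless. Lemma~\ref{lem_end} gives $I^*_{ij}\ge0$, and so $c'_{ij}(I^*_{ij})\ge1$, on every such arc. Now \req{eq_fin} forces $D=0$, that is, $I=I^*$. This proves Theorem~\ref{th_rs}.

\section{Counting the branchings between two replicas}

From now on $q\ge2$, $0<T\le1/2$, $f_r$ is small and $\ell=\lceil\ln(1/f_r)\rceil$. Constants $C$ may depend on $q,k_{\max},f_s$ and $p$, but \emph{not} on $f_r$, $T$ or $N$. The size $N$ is large in terms of $f_r$, uniformly in $T$. We write $\EG X=\EE[X\mathbf 1_\cG]$.

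Let $J^\tau$ be the electrical flow with sources $\Lambda^\tau$. Let $K^\tau$ be the electrical flow with a unit source at every node other than the receivers of type $\tau$.

\begin{lemma}\label{lem_flow}
For all types $\tau\ne\tau'$,
\[
\EG\avg{\|I^\tau-J^\tau\|^2}\le C\ell^2N,\qquad
\EG\avg{\|I^\tau\|_1+\|K^\tau\|_1}\le C\ell N,\qquad
\EG\Big\langle\sum_e|K^\tau_e||I^{\tau'}_e|\Big\rangle\le C\ell^2N .
\]
\end{lemma}

\emph{Proof.} Let $F$ be $J^\tau$ or $K^\tau$, with potential $\psi$ and sources $\lambda$. Let $\sigma_i\ge0$ be the current absorbed at $i$, which vanishes except at receivers of type $\tau$. By \req{eq_el} and (G1), both $\|\sigma\|^2$ and $\|\psi-\bar\psi\|^2$ are at most $CN/f_r$.

The graph Laplacian ${\cal L}$ satisfies ${\cal L}\psi=\lambda-\sigma$, and $P=1-{\cal L}/(2k_{\max})$ is a symmetric stochastic matrix with nonnegative spectrum. We have
\[
\psi-\bar\psi=\frac1{2k_{\max}}\sum_{t<t_0}P^t(\lambda-\sigma)+P^{t_0}(\psi-\bar\psi).
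\]
By (G1), the last term has norm at most $\sqrt N$ for some deterministic $t_0\le C\ell$.

Fix the graph and the types of all nodes. Let $\EE_\tau$ integrate over the roles of the nodes of type $\tau$, on the event that this type satisfies (G2). By Cauchy-Schwarz, $(\EE_\tau\sigma_i)^2\le qf_r\EE_\tau\sigma_i^2$, so $\|\EE_\tau\sigma\|^2\le CN$. Taking absolute values in the expansion above gives $\big\|\EE_\tau|F|\big\|\le C\ell\sqrt N$. The roles of different types are independent. Therefore, for $F'$ equal to $J^{\tau'}$ or $K^{\tau'}$,
\begin{equation}\label{eq_cross}
\EG\|F\|_1\le C\ell N,\qquad \EG\sum_e|F_e||F'_e|\le C\ell^2N .
\end{equation}

Since $J^\tau$ is orthogonal to $I^\tau-J^\tau$, the shifted energy $\tilde\cH=\cH-\sum_\tau\|J^\tau\|^2$ is a sum of nonnegative terms,
\[
\tilde\cH(I)=\sum_\tau\|I^\tau-J^\tau\|^2+\sum_{\tau\ne\tau'}\sum_e|I^\tau_e||I^{\tau'}_e|+\sum_{\tau,i,j}\epsilon^\tau_{ij}(I^\tau_{ij})_+ .
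\]
Rounding each $J^\tau$ and using \req{eq_cross} gives $\EG\min\tilde\cH\le C\ell^2N$.

We have $\sum_Ie^{-\tilde\cH(I)}\le e^{CN}$, so the entropy $S$ of $\mu$ is at most $\avg{\tilde\cH}+CN$. The variational principle gives $\avg{\tilde\cH}-TS\le\min\tilde\cH$. As $T\le1/2$, we obtain $\EG\avg{\tilde\cH}\le C\ell^2N$. Together with \req{eq_cross}, this proves the first two bounds.

For the third, let $\varrho$ be the fraction of senders of type $\tau$ among the sources of $K^\tau$, so that $1/C\le\varrho\le1$. Put $A=\varrho K^\tau$. The sources of the electrical flow $J^\tau-A$ are bounded and sum to zero. By (G1) they can be routed among themselves with squared norm at most $N/\gamma$, so $\|J^\tau-A\|^2\le CN$. Distinguishing whether or not $|A_e|\le2|I^\tau_e|$ gives
\[
|A_e||I^{\tau'}_e|\le2|I^\tau_e||I^{\tau'}_e|+|A_e||J^{\tau'}_e|+2|I^\tau_e-A_e||I^{\tau'}_e-J^{\tau'}_e| .
\]
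After summation over $e$, each term on the right has mean at most $C\ell^2N$. $\square$

Call a node a \emph{branching} of $(I,I')$ if the two routings differ on at least three of its links. Let $B(I,I')$ be the number of branchings.

\begin{lemma}\label{lem_branch}
We have $\ \EG\avg{d}\le CT\ell N\ $ and $\ \EG\avg{B\,\mathbf 1\{d\le\delta_0N\}}\le CT\ell\sqrt{f_r}\,N$.
\end{lemma}

\emph{Proof.} Let $\xi=(I^\tau_{ij})_+$ and $\epsilon=\epsilon^\tau_{ij}$. Then $\avg{(\xi-\xi')^2}=-2T\,\partial\avg\xi/\partial\epsilon$. The function $\avg\xi$ is bounded in $\epsilon\ge0$. The density $p$ vanishes at $0$ and $\infty$, and $\int p'^2/p<\infty$. Integrating by parts over $\epsilon$ and using $\int p'=0$ gives
\[
\int\avg{(\xi-\xi')^2}\,p\,d\epsilon=2T\int\big[\avg\xi-(J^\tau_{ij})_+\big]p'\,d\epsilon
\le CT\Big(\int\avg{(I^\tau_{ij}-J^\tau_{ij})^2}\,p\,d\epsilon\Big)^{1/2}.
\]
Flows are integers, so if $I^\tau_e\ne I'^\tau_e$ then $(\xi-\xi')^2\ge1$ in one of the two directions.

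Let $\Sigma$ be a set of at most $n$ pairs $(e,\tau)$ that does not depend on the biases. Cauchy-Schwarz and Lemma~\ref{lem_flow} give
\begin{equation}\label{eq_fdt}
\EG\avg{\#\{(e,\tau)\in\Sigma:I^\tau_e\ne I'^\tau_e\}}\le CT\ell\sqrt{nN}.
\end{equation}
Taking all pairs proves the first bound.

Now consider the subgraph formed by the $d$ links on which $I$ and $I'$ differ. Let it have $n_*\le2d$ nodes, of which $n_1$ have degree one. Summing the degree minus two over its nodes gives $B-n_1\le2(d-n_*)$. If $d\le\delta_0N$, then (G3) yields
\[
B\le n_1+4\sqrt{f_r}\,d .
\]
If the only differing link at a node differs in type $\tau$, then by \req{eq_cons} the node is a receiver of type $\tau$. There are at most $Cf_rN$ pairs $(e,\tau)$ with $e$ incident to such a receiver. Thus \req{eq_fdt} gives $\EG\avg{n_1}\le CT\ell\sqrt{f_r}N$, and the second bound follows. $\square$

\section{A junction at which two types switch together}

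Call two of the types A and B. Choose an arc $(u,v)$ uniformly. Then choose uniformly two further distinct neighbors $a_1,b_1$ of $u$, and two further distinct neighbors $a_2,b_2$ of $v$. Let $\PP^*$ be the law conditioned on the event that $u$ is a sender of type A, $v$ is a sender of type B, and they have no common neighbor. This event has probability at least $1/C$, so $\PP^*\le C\PP$.

Let $\cS$ be the set of links incident to $u$ or $v$. Their biases, at most $4qk_{\max}$ in number, are called \emph{local}. All other data, including the graph and the marked nodes, form the \emph{environment}. Given the environment, the local biases are independent with density $p$.

A \emph{local state} $s$ assigns integer flows to $\cS$ that satisfy \req{eq_cons} at $u$ and $v$. Let $|s|\ge2$ be the sum of their absolute values. Let
\[
W(s)=-T\ln\sum_{I:\ I|_\cS=s}e^{-\cH_{\rm out}(I)/T},
\]
where $\cH_{\rm out}$ is the energy of the links outside $\cS$. Let $U(s)$ be $W(s)$ plus the quadratic cost on $\cS$, and let $V(s)$ be $U(s)$ plus the cost of the local biases. Thus $W$ and $U$ depend only on the environment, and $\mu(s)\propto e^{-V(s)/T}$.

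For $i,j\in\{1,2\}$, let $s_{ij}$ be the local state that carries one unit of A from $u$ to $a_i$, one unit of B from $v$ to $b_j$, and nothing else. The quadratic costs of $s_{11},s_{22},s_{12},s_{21}$ are $3,3,2,6$. Hence
\begin{equation}\label{eq_kappa}
\kappa\equiv U(s_{11})+U(s_{22})-U(s_{12})-U(s_{21})=\kappa_W-2,
\end{equation}
where $\kappa_W$ is the same combination of values of $W$. The term $-2$ is the only place where the interaction between types is needed.

\begin{lemma}\label{lem_soft}
There is $L=C\ell^3$ such that the following event $\cF$, which depends only on the environment, has $\PP^*(\cF)\ge0.4$: the event $\cG$ holds, $\kappa\le-2$, and
\begin{equation}\label{eq_soft}
U(s_{ij})\le U(s)+L|s|\qquad\text{for all $i,j$ and all local states $s$.}
\end{equation}
\end{lemma}

\emph{Proof.} We first build paths along which a change of local state can be carried to the receivers. The flow $K^\tau$ is acyclic, so it decomposes into weighted paths ending at receivers of type $\tau$, with total weight one from each source. This defines a random path from each node, taken to be empty at those receivers. Summed over all starting nodes, the probability of using link $e$ is $|K^\tau_e|$.

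Let $z\notin\{u,v\}$ be a neighbor of $u$ or $v$. From $z$, continue away from $\cS$ by $\ell$ steps of a non-backtracking random walk, and then follow the random path of type $\tau$. Call the result $\Pi^\tau_z$.

With high probability the ball of radius $\ell+3$ around $u$ is a tree. In that case the first $\ell$ steps avoid $\cS$, and they end at any given node with probability at most $2^{-\ell}$. The remainder then meets $\cS$ with probability at most $2^{-\ell}\sum_{e\in\cS}|K^\tau_e|$, whose mean is at most $C\ell2^{-\ell}$ by Lemma~\ref{lem_flow}.

The non-backtracking walk preserves the uniform law on arcs. So for a given instance, and before the conditioning, the walks $\Pi^\tau_z$ pass over $e$ at most $C(\ell+|K^\tau_e|)/N$ times on average. By Lemma~\ref{lem_flow}, the quantity
\[
X(I)=\frac{\big|\,I|_\cS\big|}{\ell}+\sum_{e\in\cS}\bar\epsilon_e
+\sum_{z,\tau}\ \sum_{e\in\Pi^\tau_z}\Big(\frac{1+\bar\epsilon_e}{\ell}+\frac1{\ell^2}\sum_{\tau'\ne\tau}|I^{\tau'}_e|\Big)
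\]
satisfies $\EG\avg X\le C$. Consequently, for small $f_r$ and with $\PP^*$-probability at least $0.9$, the event $\cG$ holds, all the $\Pi^\tau_z$ avoid $\cS$, and $\mu(X\le C)\ge1/2$.

We show that \req{eq_soft} holds on this event. Routings with $X\le C$ have at most $(C\ell)^C$ different local states. So some set ${\cal A}$ of them has a common local state $s_0$ and $\mu({\cal A})\ge(C\ell)^{-C}$.

Fix $i,j$. Define an integer flow $Y$ to equal $s_{ij}-s_0$ on $\cS$, and to carry along $\Pi^\tau_z$ the amount of type $\tau$ that this difference delivers to $z$. For $I\in{\cal A}$, both $I+Y$ and $I-Y$ are routings, and $I+Y$ has local state $s_{ij}$. The flow $Y$ is supported on at most $C\ell$ links and is bounded by $C\ell$. The terms linear in $Y$ cancel in the second difference of $(I^\tau_e)^2$, so
\[
\cH(I+Y)+\cH(I-Y)-2\cH(I)\le C\sum_{e,\tau}|Y^\tau_e|\Big(|Y^\tau_e|+\bar\epsilon_e+\sum_{\tau'\ne\tau}|I^{\tau'}_e|\Big)\le C\ell^3 .
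\]
By Cauchy-Schwarz and $T\le1/2$,
\[
\mu(s_{ij})\ge\mu({\cal A}+Y)\,\mu({\cal A}-Y)\ge\Big(\sum_{I\in{\cal A}}\sqrt{\mu(I+Y)\mu(I-Y)}\Big)^2\ge e^{-C\ell^3/T}.
\]
Hence $V(s_{ij})\le V(s)+C\ell^3$ for every $s$. The local biases are at most $C$ on our event, so \req{eq_soft} follows.

It remains to find the sign of $\kappa_W$. The value $W(s_{ij})$ is the free energy of the network without $u$ and $v$, with an extra unit of A at $a_i$ and an extra unit of B at $b_j$. Reattach $b_1$ to $v$ and $b_2$ to $u$, and exchange their names. This involution preserves degrees, simplicity and $\PP^*$, and it reverses the sign of $\kappa_W$. The event that all four values are finite and $\kappa_W>0$ therefore has probability at most $1/2$. By \req{eq_kappa}, $\PP^*(\cF)\ge0.9-0.5$. $\square$

The next lemma also applies at $T=0$, where $W$ is a minimal energy.

\begin{lemma}\label{lem_tune}
Let $\pi=\exp[-C(\ln\ell)^2]$ and $0<w\le1$. For every environment in $\cF$ there are sets $\cW_1,\cW_2,\cW(w)$ of values of the local biases, of probabilities at least $\pi,\pi,\pi w$, with the following properties.
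\begin{enumerate}
\item[(i)] On $\cW_i$, the state $s_{ii}$ is the unique minimizer of $V$.
\item[(ii)] On $\cW(w)$, the two lowest values of $V$ are $V(s_{11})$ and $V(s_{22})$, and they differ by at most $w$.
\item[(iii)] If $T>0$, then $\mu(s_{ii})\ge1/6$ on $\cW_i\cup\cW(T)$, for $i=1,2$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Let $x_i$ be the bias of type A on the arc of $\cS$ into $a_i$, and $y_j$ that of type B on the arc into $b_j$. Call the other biases on $\cS\setminus\{(uv)\}$ \emph{barriers}, and let $n(s)$ be the total flow that pays a barrier. By conservation, the states with $n(s)=0$ are exactly the four $s_{ij}$. Every other state has $|s|\le Cn(s)$.

Require that the biases of $(uv)$ lie in $[1,2]$, that $x_2,y_2\in[6L,6L+1]$, that $x_1,y_1\in[1,18L]$, and that all barriers lie in $[C_1L,C_1L+1]$. If $C_1$ is a large enough constant, \req{eq_soft} gives $V(s)\ge\max_{ij}V(s_{ij})+Ln(s)$ whenever $n(s)\ge1$. At most $(Cn)^C$ states have $n(s)=n$. Since $L$ is large, all states with $n(s)\ge1$ together have less Gibbs weight than any one $s_{ij}$.

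The bias cost of $s_{ij}$ is a function of $i$ plus a function of $j$. With $\zeta_1=1$ and $\zeta_2=-1$ we may therefore write
\[
V(s_{ij})=V_0+h_A\zeta_i+h_B\zeta_j+\tfrac14\kappa\,\zeta_i\zeta_j .
\]
By \req{eq_soft}, the four values $U(s_{ij})$ differ by at most $4L$. Hence $h_A-(x_1-x_2)/2$ and $h_B-(y_1-y_2)/2$, which do not depend on $x_1,y_1$, are at most $2L+1$ in absolute value. Within their allowed range, $x_1$ and $y_1$ can thus place $(h_A,h_B)$ anywhere in $[-\frac18,\frac18]^2$. In this square $s_{12}$ and $s_{21}$ lie above both $s_{11}$ and $s_{22}$, because $\kappa\le-2$.

In addition to the requirements above, define
\[
\cW_1:\ h_A,h_B\in[-\tfrac18,-\tfrac1{16}];\qquad
\cW_2:\ h_A,h_B\in[\tfrac1{16},\tfrac18];\qquad
\cW(w):\ |h_A|\le\tfrac1{16},\ \ |h_A+h_B|\le\tfrac w{16}.
\]
Since $V(s_{11})-V(s_{22})=2(h_A+h_B)$, properties (i) and (ii) hold. Property (iii) follows from $4+e^{1/8}<6$.

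The three sets have volumes at least $1/C$, $1/C$ and $w/C$. On them, each of the boundedly many local biases lies in $[1,CL]$, where the log-normal density is at least $\exp[-C(\ln L)^2]$. This gives the stated probabilities. $\square$

\section{Proof of replica symmetry breaking with several receiver types}

Let $\mu_i$ be the Gibbs measure conditioned on the local state $s_{ii}$. It does not depend on the local biases, so
\[
Q=(\mu_1\otimes\mu_2)\{d\le\delta_0N\}
\]
is a function of the environment.

Routings with local states $s_{11}$ and $s_{22}$ differ on the links $(ua_1)$, $(ub_1)$ and $(uv)$, so $u$ is a branching. Restricting the local biases to $\cW(T)$, and using Lemmas~\ref{lem_tune} and~\ref{lem_branch}, we obtain
\[
\frac{\pi T}{36}\,\EE^*[Q\mathbf 1_\cF]\le\frac CN\,\EG\avg{B\,\mathbf 1\{d\le\delta_0N\}}\le CT\ell\sqrt{f_r}.
\]
The temperature cancels, and $\ell\sqrt{f_r}/\pi\to0$ as $f_r\to0$. There is thus $f_*>0$, independent of $T$, such that for $f_r<f_*$
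\begin{equation}\label{eq_main}
\PP^*(\cF,\ Q<1/4)\ge0.3 .
\end{equation}
Fix such an $f_r$ and put $\delta=\delta_0/(4qk_{\max})$. From here on, constants may depend on $f_r$.

\emph{Part (a).} Restricting the local biases to $\cW_i$ instead gives
\[
\frac{\pi}{36}\,\EE^*\big[\mathbf 1_\cF\,(\mu_i\otimes\mu_i)(d)\big]\le CT\ell N .
\]
By Markov's inequality there is a constant $R$ such that, with $\PP^*$-probability at least $0.2$, the event in \req{eq_main} holds and $(\mu_i\otimes\mu_i)(d)\le RTN/2$ for both $i$.

On this event each $\mu_i$ gives weight at least $1/2$ to some ball $\Gamma_i$ of radius $RTN$. Since $Q<1/4$, some pair in $\Gamma_1\times\Gamma_2$ is more than $\delta_0N$ apart. The balls are therefore at distance at least $(\delta_0-4RT)N$, which exceeds $\delta N$ for small $T$. If the local biases lie in $\cW(T)$, both balls have Gibbs weight at least $1/12$. All this has $\PP^*$-probability at least $0.2\pi T$, and $\PP\ge\PP^*/C$ gives the lower bound.

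For the upper bound, the event in (a) implies $\avg d\ge\delta N/144$. Lemma~\ref{lem_branch} then bounds its probability by $C_0T+\PP(\cG^c)$ for a large constant $C_0\ge2R$. Finally we take $T_0$ small enough that also $C_0T_0\le\delta/2$.

\emph{Part (b).} Fix $N$ and apply \req{eq_main} at $T=1/n$ for every $n\ge2$. With $\PP^*$-probability at least $0.3$, its event occurs for infinitely many $n$. As $T\to0$, each $W(s)$ tends to the corresponding minimal energy. Almost surely $\mu_i$ concentrates on the unique routing $Z_i$ of least energy with local state $s_{ii}$. Hence with probability at least $0.3$ the environment satisfies $\cF$ at $T=0$, and $d(Z_1,Z_2)>\delta_0N$.

The routings $Z_1,Z_2$ do not depend on the local biases. On $\cW(w)$, one of them is the ground state and the other has energy at most $\cH_0+w$. This has $\PP^*$-probability at least $0.3\pi w$, which proves (b).

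\emph{Part (c).} Draw two independent copies of the local biases. With $\PP^*$-probability at least $0.3\pi^2$, the environment is as in part (b), the first copy lies in $\cW_1$ and the second lies in $\cW_2$. The two ground states are then $Z_1$ and $Z_2$.

Pass from the first copy to the second one bias at a time, in a fixed order. There are at most $4qk_{\max}$ steps, so one of them changes the ground state on at least $\delta N$ links. Each step has the law of redrawing a single local bias. Before the conditioning, any given bias is local with probability at most $C/N$. Summing over the steps and using $\PP^*\le C\PP$, we find that the probabilities of such a change, summed over all biases of the network, total at least $\pi^2N/C$. There are at most $qk_{\max}N$ biases, so (c) follows. This completes the proof of Theorem~\ref{th_rsb}.

\end{document}
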